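# Lipschitz-Safe Controller Optimization With Untrusted First-Order Additive Kernels: Polynomially Many Trials for One Constraint, Exponentially Many for Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—Additive Gaussian kernels let safe Bayesian optimization (BO) tune many controller gains in few trials. The resulting safety guarantee presumes that the additive model is correct, yet multiaxis plants are coupled. This article determines when the efficiency can be kept without that presumption. The tuner must be safe, with high probability, for all constraints with a given Lipschitz bound. It must find an ε-optimal reachable controller whenever the additive model holds with norm bound $B$. For $D$ gains, a fixed lengthscale, and one first-order constraint, $\tilde O(D^2)$ trials suffice, up to factors polynomial in the Lipschitz bound and noise level relative to ε. The power of $D$ is optimal under Gaussian noise. For two first-order constraints, the worst case is exponential. For every $\theta\in(0,1)$, if $B/\epsilon$ is large and the Lipschitz bound is at least twice that of the model, then $2^{\Omega(\min\{D,(B/\epsilon)^{2-\theta}\})}$ trials are necessary. This holds even with exact measurements, for which a tuner that trusts the kernel needs only $\tilde O(D)$ trials. An upper bound shows that the exponent 2 is sharp. A single constraint with pairwise interactions is also exponentially hard. All bounds count trials, not computation.**

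***Index Terms*—Additive Gaussian processes (GPs), controller tuning, model misspecification, safe Bayesian optimization (BO), sample complexity.**

## I. Introduction

Safe BO tunes a controller on hardware while keeping every trial within safety limits [1], [2], [3]. Its main obstacle is the number of gains. Wang et al. [4], [5] address this obstacle by giving the GP an additive kernel [6], [7], and they tune nine gains of a flexure-joint gantry in 25 iterations. Their convergence bound is exponential in the dimension $D$, but they argue from the information gain that the number of iterations grows linearly.

In that method, the kernel both proposes gains and certifies that they are safe. An inaccurate proposal wastes a trial, whereas an inaccurate certificate can damage the machine. The gantry in [4] has strongly coupled axes, so a low-order additive description of it is a hypothesis. This raises the question studied here: *can a tuner be fast when the additive model is right and remain safe when it is wrong?*

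Earlier work treats the two requirements separately. The bounds in [1], [2], [3] grow with the number of reachable grid points, which can be exponential in $D$. Prajapat et al. [8] remove this factor, but their safety guarantee requires a correct kernel. So does the line-search method of Kirschner et al. [9]. Fiedler et al. [10] base safety only on a Lipschitz bound and a noise bound, and Menn et al. [11] extend this to several constraints. Their separation of safety from the kernel is the starting point of this article. To our knowledge, it was not known whether any method of this kind can reach the optimum of an additive problem in polynomially many trials.

We answer this question for every fixed interaction order and number of constraints. Write $\rho=B/\epsilon$ for the ratio of the norm bound to the safety margin. The contributions are as follows.

1) We give an algorithm that is safe for all Lipschitz constraints. When the model holds, it competes with every controller that can be reached along a path of prescribed length and margin (Theorem 1).
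2) For one first-order constraint, paths of length $\tilde O(D)$ reach the whole reachable region, with a small loss of margin. This yields $\tilde O(D^2)$ trials (Theorem 2).
3) Two first-order constraints can force every Lipschitz-safe algorithm to use $2^{\Omega(\min\{D,\rho^{2-\theta}\})}$ trials, for large $\rho$ and a Lipschitz bound at least twice that of the model. One second-order constraint can do the same (Theorem 3). For first-order kernels, Theorem 2 matches the exponent 2.

The closest antecedent of the third result lies outside control. Cardinal et al. [12] prove that connecting two vertices of a hypercube inside a constant number of half-spaces is PSPACE-complete. Our construction uses only two constraints, is valid for continuous motion, and lies in the Gaussian model with a nearly optimal ratio of norm to margin.

Section II states the problem. Section III presents the algorithm and the upper bounds. Section IV proves the lower bounds, and Section V concludes.

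## II. Problem Statement

### A. Additive Models

The gains form a vector $a\in\mathcal A=[0,1]^D$. Fix a lengthscale $\ell>0$, and let $z(s,t)=\exp(-(s-t)^2/(2\ell^2))$. The additive kernel of orders $1,\dots,q$ is

$$k_q(a,a')=\sum_{n=1}^{q}\ \sum_{j_1<\dots<j_n}\ \prod_{i=1}^{n} z(a_{j_i},a'_{j_i}). \tag{1}$$

Let $\mathcal F_q$ be the ball of radius $B$ in its reproducing kernel Hilbert space (RKHS). These balls increase with $q$.

The RKHS $\mathcal H$ of $z$ has the orthonormal basis [13]

$$\phi_i(s)=e^{-s^2/(2\ell^2)}(s/\ell)^i/\sqrt{i!},\qquad i\ge0. \tag{2}$$

The ball $\mathcal F_1$ consists of the sums $\sum_j f_j(a_j)$ with $\sum_j\|f_j\|_{\mathcal H}^2\le B^2$. Each component $f_j$ is $(\|f_j\|_{\mathcal H}/\ell)$-Lipschitz, so the sum is $(B/\ell)$-Lipschitz. Distances and path lengths in $\mathcal A$ are Euclidean.

### B. Safety Without Trust in the Kernel

A trial at $a$ measures the performance $J(a)$ and the constraints $G_1(a),\dots,G_m(a)$. The noise in each measurement is conditionally $R$-sub-Gaussian. For known thresholds $h_i$, the *margin* is

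$$M_G(a)=\min_i\,\big(G_i(a)-h_i\big),$$

and $a$ is *safe* if $M_G(a)\ge0$. The following assumptions hold throughout.

- Every $G_i$ is $L$-Lipschitz, and $L$ is known.
- A seed $a_0$ with $M_G(a_0)\ge\epsilon$ is given.

The *reachable region* $\mathcal R_\epsilon$ is the path component of $\{M_G\ge\epsilon\}$ that contains $a_0$. A point $a$ is *ε-optimal* if $J(a)\ge\sup_{\mathcal R_\epsilon}J-\epsilon$. Algorithms may be randomized, and they return the point of their last trial.

*Definition 1:* An algorithm is *Lipschitz-safe* if, on every instance satisfying the two assumptions, all its trials are safe with probability at least $1-\delta$. It *solves* $\mathcal F_q$ if it returns an ε-optimal point with probability at least $1-\delta$ whenever, in addition, $J,G_1,\dots,G_m\in\mathcal F_q$. Let $n^*(m,q)$ be the smallest trial budget of a Lipschitz-safe algorithm that solves $\mathcal F_q$.

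We take $\rho=B/\epsilon\ge1$ and $\delta\le1/4$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\ell$, $m$, and $q$. The notation $\tilde O$ hides these constants and logarithmic factors.

## III. Lipschitz-Safe BO Via Additive GPs

The algorithm plans a path with the additive model and then follows it in short steps. Each step is justified by a measurement and the Lipschitz bound alone. We first bound the cost in terms of path length and then determine how long the paths must be.

### A. Confidence Bounds

Put $\lambda=(32\rho)^{-2}$. For a finite design $X$, the GP variance is

$$\sigma_X^2(a)=k_q(a,a)-\mathbf k_X(a)^\top(\mathbf K_X+\lambda\mathbf I)^{-1}\mathbf k_X(a).$$

Call $a$ *informative* for $X$ if $\sigma_X^2(a)\ge\lambda$. The next lemma is a standard information-gain argument [14], [15].

*Lemma 1:* Every $f$ in the RKHS of $k_q$ satisfies

$$f(a)^2\le\sigma_X^2(a)\Big(\|f\|^2+\lambda^{-1}\sum_{x\in X}f(x)^2\Big). \tag{3}$$

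A sequence in which every point is informative for its predecessors has length at most

$$\Gamma=\lceil CD^q\log^{q+1}(2D\rho)\rceil.$$

*Proof:* Let $\Phi$ be the feature map, and let $S=I+\lambda^{-1}\sum_{x\in X}\Phi(x)\otimes\Phi(x)$. Then $\sigma_X^2(a)=\langle\Phi(a),S^{-1}\Phi(a)\rangle$, and (3) follows from the Cauchy–Schwarz inequality.

For a sequence $X$ of $n$ successively informative points, $\det(\mathbf I+\mathbf K_X/\lambda)\ge2^n$. By (2), $\sum_{i\ge w}\phi_i(s)^2\le\ell^{-2w}/w!$ on $[0,1]$. Keep the first $w=\lceil C\log(2D\rho)\rceil$ basis functions in every factor of (1). This splits $k_q$ into a kernel of rank at most $d=q(Dw)^q$ and a positive semidefinite remainder whose diagonal is at most $\lambda/4$. Since $k_q(a,a)\le qD^q$,

$$n\log2\le d\log\Big(1+\frac{nqD^q}{d\lambda}\Big)+\frac n4 .$$

Hence $n\le Cd\log(2D\rho)$. □

### B. Acquisition Rule

The algorithm takes a length budget $\Lambda$ as input. Set

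$$\alpha=\frac{\epsilon}{32\sqrt\Gamma},\qquad Q=\Gamma\Big(\Big\lceil\frac{8L\Lambda}{\epsilon}\Big\rceil+2\Big),\qquad \iota=\log\frac{2(m+1)Q}{\delta}.$$

To *measure a point to accuracy* $t$ means to average $1+\lfloor2R^2\iota/t^2\rfloor$ trials there.

**Algorithm 1: Plan and verify.**

Measure $a_0$ to accuracy $\alpha/2$, set $X=\{a_0\}$, and repeat the following steps.

1. Choose $\hat J,\hat G_1,\dots,\hat G_m\in\mathcal F_q$ that agree with the stored measurements on $X$ to within $\alpha$ and satisfy $M_{\hat G}(a_0)\ge\epsilon/2$. If there are none, stop.
2. Let $\mathcal C$ be the set of points joined to $a_0$ by a path of length at most $\Lambda$ in $\{M_{\hat G}\ge\epsilon/2\}$.
3. If $\mathcal C$ contains an informative point, take such a path to it and cut the path at its first informative point. Otherwise, take such a path to a point where $\hat J\ge\sup_{\mathcal C}\hat J-\epsilon/2$.
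4. Follow the path from $a_0$ in equal steps of length at most $\epsilon/(8L)$, using as few steps as possible. Measure each waypoint to accuracy $\epsilon/8$. Stop at once if a measured margin is below $\epsilon/4$.
5. If the endpoint is informative, measure it to accuracy $\alpha/2$, store the result, and add the point to $X$. Otherwise, return it.

### C. Convergence Analysis

*Theorem 1:* Algorithm 1 is Lipschitz-safe and uses at most

$$C\,\Gamma\Big(\Gamma+\frac{L\Lambda}{\epsilon}\Big)\Big(1+\frac{R^2\iota}{\epsilon^2}\Big) \tag{4}$$

trials. Suppose that each of $J,G_1,\dots,G_m$ is uniformly within $\alpha/2$ of a member of $\mathcal F_q$. Then, with probability at least $1-\delta$, the returned point $\hat a$ satisfies $J(\hat a)\ge J(b)-\epsilon$ for every $b$ joined to $a_0$ by a path of length at most $\Lambda$ in $\{M_G\ge3\epsilon/4\}$.

The factor $\sqrt\Gamma$ in the tolerance $\alpha$ is familiar from misspecified linear bandits [16]. The first-exit argument at the end of the proof follows [8].

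*Proof:* The seed is informative for the empty design, and every round except the last adds an informative point. Lemma 1 therefore allows at most $\Gamma$ rounds, whether or not the model is correct. There are at most $Q$ averages, of which at most $\Gamma$ have accuracy $\alpha/2$. This gives (4).

By the sub-Gaussian tail bound and a union bound, all averages have their stated accuracy with probability at least $1-\delta$. Work on this event. A waypoint that passes step 4 has true margin at least $\epsilon/8$, so the next waypoint is safe. Since $a_0$ is safe, all trials are safe.

Now assume the approximation hypothesis. The approximating functions are admissible in step 1. An estimate differs from the corresponding approximating function by at most $2B$ in norm and by at most $2\alpha$ on $X$. Since $\Gamma\alpha^2/\lambda=B^2$, inequality (3) shows that wherever $\sigma_X^2\le\lambda$,

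$$|\hat J-J|,\ |\hat G_i-G_i|\ \le\ 2\sqrt2\,B\sqrt\lambda+\alpha/2\ \le\ \epsilon/8. \tag{5}$$

Because $a_0\in X$, we have $\sigma_X^2(a_0)<\lambda$. By continuity, (5) holds along the whole path selected in step 3. The true margin on that path is at least $3\epsilon/8$, so step 4 never stops the algorithm.

In the last round, $\mathcal C$ contains no informative point, so (5) holds on $\mathcal C$. Consider a path to $b$ as in the statement, and take its longest initial piece contained in $\{M_{\hat G}\ge\epsilon/2\}$. The endpoint of this piece lies in $\mathcal C$, so $M_{\hat G}\ge5\epsilon/8$ there. By continuity, the piece must be the whole path. Hence $b\in\mathcal C$, and $J(\hat a)\ge J(b)-\epsilon/2-2(\epsilon/8)$. □

*Remark 1 (trusted kernel):* Suppose that safety is required only when the model holds. One can then take $\Lambda=\infty$ and replace step 4 by a single trial at the endpoint, which is safe by (5). With exact measurements, this solves $\mathcal F_q$ in $O(\Gamma)$ trials for every $m$. For $q=1$, the cost is $O(D\log^2(2D\rho))$, in line with the linear growth anticipated in [4].

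### D. Sample Complexity Analysis

*Theorem 2:* Let $\iota'=\log(2D\rho(1+L/\epsilon)/\delta)$. Then

$$n^*(m,1)\le C\,\Psi_m\,D^2\log^4(2D\rho)\Big(1+\frac L\epsilon\Big)\Big(1+\frac{R^2\iota'}{\epsilon^2}\Big),$$

where

$$\Psi_1=1,\qquad \Psi_m=\exp\big(C\min\{D,\rho^2\}\log(2\rho)\big)\quad\text{for }m\ge2.$$

The same budget suffices if the functions are only uniformly within $\alpha/2$ of $\mathcal F_1$.

The proof uses two lemmas that shorten paths. The greedy rule in the first resembles rules for scheduling with one cumulative resource [17].

*Lemma 2:* Let $f\in\mathcal F_1$. If $x$ and $y$ are joined by a path in $\{f\ge h\}$, then they are joined by a path of length at most $CD\log(2D\rho)$ in $\{f\ge h-\epsilon/8\}$.

*Proof:* The reproducing property gives $|f_j^{(w)}|\le B\ell^{-w}\sqrt{2^ww!}$. Hence Taylor polynomials $g_j$ of degree at most $w=\lceil C\log(2D\rho)\rceil$ approximate the components $f_j$ to within $\epsilon/(16D)$. Put $g=\sum_jg_j$ and $h'=h-\epsilon/16$. The points $x$ and $y$ lie in one path component $\mathcal S$ of $\{g\ge h'\}$. It suffices to join them inside $\mathcal S$.

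For $a\in\mathcal S$, let $I_j(a)$ be the component containing $a_j$ of

$$\Big\{s\in[0,1]:\ g_j(s)\ge h'-\sum_{i\ne j}g_i(a_i)\Big\}. \tag{6}$$

Start at $x$. While some $a_j$ does not maximize $g_j$ on $I_j(a)$, move it to a maximizer. The move stays in $\mathcal S$. The new position satisfies (6) strictly, so it is a local maximizer of $g_j$ on $[0,1]$. A nonconstant $g_j$ has at most $w+1$ local maximizers, and every move of coordinate $j$ increases $g_j$. The process therefore ends at a point $x^*$ after at most $(w+1)D$ moves.

Write $I_j=I_j(x^*)$. The set (6) is a finite union of closed intervals. Hence $I_j$ has a relatively open neighborhood $I_j'$ such that (6) fails on $I_j'\setminus I_j$. On all of $I_j'$, we have $g_j\le g_j(x^*_j)$. It follows that $g<h'$ on $\prod_jI_j'\setminus\prod_jI_j$, and therefore $\mathcal S\subseteq\prod_jI_j$. Thus $I_j$ is exactly the $j$th projection of $\mathcal S$.

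The same process leads from $y$ to a point $y^*$ with the same intervals $I_j$. In particular, $g_j(x_j^*)=g_j(y_j^*)$ for every $j$. Changing $x^*_j$ to $y^*_j$ one coordinate at a time leaves the right side of (6) unchanged after each move, so it stays in $\mathcal S$. The complete path has at most $(2w+3)D$ moves, each of length at most one. □

*Lemma 3:* Let $f=(f_1,\dots,f_m)$ with every $f_i\in\mathcal F_1$. If $x$ and $y$ are joined by a path in $\{f\ge h\}$, then they are joined by a path of length at most $D\exp(C\min\{D,\rho^2\}\log(2\rho))$ in $\{f\ge h-\epsilon/8\}$. The inequalities are componentwise.

*Proof:* We use the Steinitz lemma [18]. For any norm on $\mathbb R^m$, vectors of norm at most $t$ that sum to zero can be ordered so that all partial sums have norm at most $mt$.

Put $\tau=\epsilon/8$ and $L_j=\max_i\|f_{ij}\|_{\mathcal H}/\ell$, so that $\sum_jL_j^2\le mB^2/\ell^2$. Call coordinate $j$ *influential* if $L_j>\tau/(6m)$. There are $d_0\le\min\{D,C\rho^2\}$ influential coordinates, and their constants $L_j$ sum to at most $C\rho^2\tau$. Divide their domain into closed cubes of side $\Delta=1/\lceil C\rho^2\rceil$. For a suitable $C$, changing each influential coordinate by at most $2\Delta$ changes $f$ by at most $\tau/2$ in the maximum norm.

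Project the given path onto the influential coordinates. The cubes that the projection meets form a connected graph under intersection. Choose a chain of distinct cubes from the projection of $x$ to that of $y$, and choose one point of the path over each cube. Together with $x$ and $y$, these points define at most $\Delta^{-d_0}+1$ hops.

In each hop, first move the influential coordinates. This lowers $f$ by at most $\tau/2$. Then subtract the mean from the increments of $f$ due to the other coordinates, apply the Steinitz lemma, and move these coordinates one at a time in the resulting order. During this phase, $f$ stays within $(2m+1)\tau/(6m)\le\tau/2$ of the segment between its initial and final values. Both values are at least $h-\tau/2$. Hence the hop stays in $\{f\ge h-\tau\}$, and its length is at most $D$. □

*Proof of Theorem 2:* Let $b\in\mathcal R_\epsilon$. Apply Lemma 2 if $m=1$, and Lemma 3 otherwise, to the members of $\mathcal F_1$ that approximate the constraints. This gives a path from $a_0$ to $b$ whose true margin is at least $\epsilon-\alpha-\epsilon/8\ge3\epsilon/4$. Apply Theorem 1 with $\Lambda$ equal to the length bound of the lemma. For $m\ge2$, the term $\log\Lambda$ in $\iota$ is absorbed into $\Psi_m\iota'$. □

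## IV. Lower Bounds

### A. Main Result

*Theorem 3:* Let $L\ge2B/\ell$ and $\theta\in(0,1)$. There is a constant $\rho_0=\rho_0(\theta,\ell)$ such that the following statements hold for $\rho\ge\rho_0$.

a) If $m\ge2$ and $q\ge1$, then $n^*(m,q)\ge2^{N-4}$, where $N=\min\{D,\lfloor\rho^{2-\theta}\rfloor\}$.

b) If $m\ge1$ and $q\ge2$, then $n^*(m,q)\ge2^{N-4}$, where $N=\min\{D,\lfloor c\rho^2\rfloor\}$.

c) For all $m$ and $q$, $n^*(m,q)\ge cR^2D^2/\epsilon^2$. This bound holds under Gaussian noise even if the kernel is trusted.

Parts a) and b) hold with exact measurements. Each is witnessed by one nominal instance, which may be disclosed to the algorithm. They remain true if safety is required only for $L$-Lipschitz constraints within $\epsilon\rho^\theta$ of that instance in a), and within $3\epsilon$ in b).

We first reduce a) and b) to a property of safe paths. Let $A_t$ be the set of points joined to $a_0$ by a safe polygonal path with at most $t$ segments, with $A_0=\{a_0\}$. These sets are compact and increase with $t$.

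*Lemma 4:* Suppose that the constraints of an instance are $(L/2)$-Lipschitz and that $A_T$ contains no ε-optimal point. Let $\eta>\max M_G$. Consider an algorithm that is safe with probability at least $1-\delta$ on every instance whose constraints are within $\eta$ of $G$. If it returns an ε-optimal point of the given instance with probability at least $1-\delta$, then its budget $n$ is at least $T/2$.

*Proof:* For $0\le t<T$, define

$$G_i^t(a)=G_i(a)-\min\{\eta,\ (L/2)\operatorname{dist}(a,A_t)\}.$$

These functions are $L$-Lipschitz, lie within $\eta$ of $G_i$, and equal $G_i$ on $A_t$. If $b$ is safe for $G^t$, then $M_G(b)\ge(L/2)\operatorname{dist}(b,A_t)$, because $M_G(b)<\eta$. The segment from $b$ to a nearest point of $A_t$ is then safe for $G$, so $b\in A_{t+1}$.

Run the algorithm on $G$. The $T$ sets $A_{t+1}\setminus A_t$ are disjoint, so one of them receives a trial with probability at most $n/T$. Fix this $t$. With probability at least $1-\delta-n/T$, some trial lies outside $A_t$ and the first such trial lies outside $A_{t+1}$.

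With the same random choices, the run on $G^t$ selects the same points up to and including that trial. The trial is unsafe for $G^t$. Therefore $1-\delta-n/T\le\delta$. □

### B. A Counter Built From Two Additive Constraints

We construct constraints under which coordinate $j$ can cross its range only while coordinate $j-1$ crosses its own range twice. This doubling is familiar from the Chinese rings puzzle. The difficulty is to enforce it when no term of either constraint involves two coordinates.

The two constraints act as balances of two resources. To pass a *gate*, a coordinate must borrow the first resource from a coordinate that has entered a *spur* at one end of its range. Small offsets, called *keys*, ensure that only the intended spur can lend enough.

The following lemma realizes such shapes in $\mathcal H$. It is a stable version of piecewise monotone interpolation [19].

*Lemma 5:* Let $y_0,\dots,y_n$ be real numbers with $y_i\ne y_{i+1}$. There are constants $\zeta\in(0,1]$ and $C_0$ with the following property. Whenever $\max_i|y_i'-y_i|\le\zeta$, some $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le C_0$ satisfies $f(i/n)=y_i'$ for all $i$ and is monotone between consecutive nodes.

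*Proof:* Let $E$ be the set of interior nodes at which the sequence changes direction, and let $\pi(s)=\prod_{t\in E}(s-t)$. Choose a smooth function $\psi$ with $\psi(i/n)=y_i$ and $\psi'=\pi\omega$, where $\omega$ has no zeros. Such an $\omega$ is obtained from a small constant of the correct sign by adding one bump in each subinterval.

On the subspace of $C^2[0,1]$ where $f'$ vanishes on $E$, the map $f\mapsto f'/\pi$ is bounded into $C[0,1]$. Hence every member of this subspace that is close enough to $\psi$ is monotone between nodes.

By (2), $\mathcal H$ is dense in $C^2[0,1]$. Moreover, a fixed finite-dimensional subspace of $\mathcal H$ interpolates arbitrary values and derivatives at the nodes. Fix $f_0\in\mathcal H$ close to $\psi$. Add the interpolant that corrects its values to $y_i'$ and its derivatives on $E$ to zero. If $\|f_0-\psi\|_{C^2}$ and $\zeta$ are small, this correction is small in $C^2$ and bounded in $\mathcal H$. □

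*Construction.* Fix an integer $r\ge1+8/\theta$, and put $P=2r+2$. A key is a vector $\kappa\in[0,1]^r$. A *spur* with key $\kappa$ is the list $d_1,p_1,\dots,d_r,p_r$ of the planar nodes

$$d_i=(2i-3,\ -P-2i+2),\qquad p_i=(2i+\kappa_i,\ -P-2i+1).$$

A *gate* with key $\kappa$ is the palindrome

$$c_0,\ o_1,b_1,\dots,o_r,b_r,o_r,\dots,b_1,o_1,\ c_0,$$

where $c_0=(-4P,-1)$ and

$$o_i=(-4P-2i+1,\ P+2i-1),\qquad b_i=(-4P-2i-2-\kappa_i,\ P+2i-2).$$

Each coordinate $j\le N$ receives the list

$$\text{left spur (reversed)},\ \mathbf 0,\ \text{gate},\ \mathbf 0,\ \text{gate},\ \mathbf 0,\ \text{gate},\ \mathbf 0,\ \text{right spur}.$$

For $j\ge2$, the three gates carry the keys of the left, right, and left spurs of coordinate $j-1$, in this order. For $j=1$, each gate is replaced by the single node $(-1,-1)$. The nodes of a list are equally spaced in $[0,1]$. The positions of the four nodes $\mathbf 0=(0,0)$ are called *rest points*.

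When all keys are zero, only two different lists occur, and consecutive nodes differ in both components. Apply Lemma 5 to the four scalar sequences. It gives constants $\zeta$ and $C_0$ that depend only on $r$ and $\ell$. For any keys in $[0,\zeta]^r$, we obtain curves $(u_j,v_j)$ through the nodes. Their components have norm at most $C_0$ and are monotone between nodes.

Set

$$K=\lceil(2rN)^{1/(r-1)}\rceil,\qquad \nu=\frac{\zeta}{2K}<1.$$

Among the vectors in $2\nu\{0,\dots,K-1\}^r$, at least $K^{r-1}/r\ge2N$ have the same sum of entries. Assign distinct vectors of this kind to the $2N$ spurs. Any two assigned keys then satisfy

$$\kappa_i'\ge\kappa_i-\nu\ \text{ for all }i\quad\Longrightarrow\quad\kappa'=\kappa. \tag{7}$$

Finally, let $G_1=(\epsilon/\nu)\sum_{j\le N}u_j(a_j)$ and $G_2=(\epsilon/\nu)\sum_{j\le N}v_j(a_j)$. Choose the thresholds so that safety means

$$\sum_ju_j(a_j)\ge-4P-2-\nu,\qquad \sum_jv_j(a_j)\ge-1-\nu. \tag{8}$$

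The margin is at least $\epsilon$ exactly when (8) holds with $\nu$ replaced by zero. The seed has each of the first $N$ coordinates at its first rest point.

*Lemma 6:* The region $\mathcal R_\epsilon$ contains a point whose $N$th coordinate is at its fourth rest point.

*Proof:* We prove the following claim by induction on $j$. If all $N$ coordinates are at rest, then coordinate $j$ can reach any of its rest points with margin at least $\epsilon$. Only coordinates $1,\dots,j$ move, and all of them end at rest.

We move one coordinate at a time between adjacent nodes. Both constraints are monotone during such a move. It therefore suffices to check that the sum of the occupied nodes is always at least $(-4P-2,-1)$. For $j=1$, this is immediate.

To take coordinate $j\ge2$ through a gate, first bring coordinate $j-1$ to the rest point next to the matching spur. Move coordinate $j$ to $c_0$ and then to $o_1$. Both positions are admissible. For $i=1,\dots,r$, move coordinate $j-1$ to $d_i$ and $p_i$, and then move coordinate $j$ to $b_i$ and, if $i<r$, to $o_{i+1}$. The successive sums are

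$$\begin{aligned}
o_i+d_i&=(-4P-2,\ 1), & o_i+p_i&=(-4P+1+\kappa_i,\ 0),\\
b_i+p_i&=(-4P-2,\ -1), & o_{i+1}+p_i&=(-4P-1+\kappa_i,\ 2).
\end{aligned}$$

All are admissible. From $b_r$, reverse these moves using the other half of the palindrome. □

The *zone* of a gate or spur is the closed interval between its first and last nodes. The *core* of a gate is the interval from the first node $b_1$ to $b_r$.

*Lemma 7:* While a safe path takes a coordinate from one end of a core to the other without leaving it, the zone of the spur with the same key is occupied.

*Proof:* Monotonicity between nodes gives the following bounds.

| Position of a coordinate | Upper bound on $u_j$ | Upper bound on $v_j$ |
|---|---|---|
| Gate zone | $-4P$ | $2P-3$ |
| Spur zone | $P-1$ | $-P$ |
| Elsewhere | $0$ | $0$ |

Suppose that a safe point has $n_g\ge1$ coordinates in gate zones and $n_s$ coordinates in spur zones. The second inequality in (8) gives $n_sP<n_g(2P-3)+2$, so $n_s\le2n_g-1$. The first inequality then gives

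$$4P(n_g-1)<3+(2n_g-1)(P-1)\le2Pn_g.$$

Hence $n_g=1$ and $n_s\le1$.

In a core, $u_j\le-4P-3$. By (8), another coordinate must contribute a positive amount to the first sum, so exactly one spur zone is occupied. The sets of times at which the different spur zones are occupied are closed and disjoint, and they cover the crossing. Since a time interval is connected, the same spur is occupied throughout. Let $\kappa'$ be its key, and let $\kappa$ be the key of the gate.

The crossing visits every $b_i$. At that moment, (8) forces the contribution $(u,v)$ of the spur to satisfy

$$u\ge2i+\kappa_i-\nu,\qquad v\ge-P-2i+1-\nu>-P-2i.$$

The second component decreases along the spur. If $i<r$, the second inequality thus places the coordinate before $d_{i+1}$. On this part of the spur, or on the whole spur if $i=r$, we have $u\le2i+\kappa_i'$. Therefore $\kappa'_i\ge\kappa_i-\nu$ for every $i$, and (7) gives $\kappa'=\kappa$. □

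### C. Proof of Theorem 3

In a) and b), we may assume $N\ge5$, since every algorithm makes at least one trial. Additional constraints are supplied by repeating existing ones.

*Part a):* In this part, constants may depend on $\theta$. Since $N\le\rho^{2-\theta}$ and $r-1\ge8/\theta$, we have $1/\nu\le C\rho^{\theta/4}$. Thus

$$\|G_i\|\le C_0\sqrt N\,\epsilon/\nu\le C\epsilon\rho^{1-\theta/4}\le B$$

for large $\rho$. Both constraints belong to $\mathcal F_1$, so they are $(L/2)$-Lipschitz. At most one gate zone is occupied at a safe point, and hence $\max M_G\le2P\epsilon/\nu<\epsilon\rho^\theta$.

Take $J(a)=Bz(a_N,1)$, which belongs to $\mathcal F_1$ and increases strictly with $a_N$. The positions of the rest points depend only on $r$. By Lemma 6, for large $\rho$, every ε-optimal point has $a_N$ beyond its third rest point.

A *traversal* of coordinate $j$ is a time interval in which it passes from one spur zone to the other. For $j\ge2$, a traversal crosses all three cores in succession. By Lemma 7, coordinate $j-1$ then visits its left, right, and left spurs. Hence every traversal of $j$ contains two traversals of $j-1$ with disjoint interiors.

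A safe path to an ε-optimal point takes coordinate $N$ through its first two gates. It therefore contains a traversal of coordinate $N-1$, and hence $2^{N-2}$ traversals of coordinate 1 with disjoint interiors.

In each of these traversals, choose a time at which coordinate 1 is at its second rest point. Between any two chosen times, that coordinate visits a spur. Two chosen times cannot lie on one straight segment, because the coordinate would then be constant between them. Thus $A_T$ contains no ε-optimal point for $T=2^{N-2}-1$. Lemma 4 gives $n\ge T/2\ge2^{N-4}$.

*Part b):* Let $E=\{0,\frac13,\frac23,1\}$ and $(t_1,t_2,t_3)=(0,1,0)$. The following closed subsets of $[0,1]^2$ are disjoint:

$$Y=(E\times[0,1])\cup\bigcup_{i=1}^3\Big(\big[\tfrac{i-1}3,\tfrac i3\big]\times\{t_i\}\Big),$$

$$Z=\bigcup_{i=1}^3\Big\{\big(\tfrac{2i-1}6,t\big):|t-t_i|\ge\tfrac16\Big\}.$$

Choose a continuous function $\chi$ that equals 0 on $Y$ and 2 on $Z$. Weierstrass approximation, followed by an interpolation correction, gives a polynomial $\pi$ that vanishes on $E^2$ and satisfies

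$$\big|\pi(s,t)\sqrt{z(s,0)z(t,0)}-\chi(s,t)\big|<\tfrac12 .$$

By (2), the function $\psi(s,t)=\pi(s,t)^2z(s,0)z(t,0)$ belongs to $\mathcal H\otimes\mathcal H$. It is nonnegative and vanishes on $E^2$. It is at most $1/4$ on $Y$ and exceeds 2 on $Z$. Define

$$G(a)=-\epsilon\sum_{j=2}^N\psi(a_j,a_{j-1}),\qquad h=-2\epsilon,\qquad a_0=0.$$

The RKHS norm and the Lipschitz constant of $G$ are at most $C\epsilon\sqrt N$. If $c$ is small enough, then $G\in\mathcal F_2$ and $G$ is $(L/2)$-Lipschitz. Also, $\max M_G\le2\epsilon$.

Suppose that all coordinates lie in $E$. Coordinate 1 can move freely, and coordinate $j\ge2$ can cross the $i$th third of its range when $a_{j-1}=t_i$. During such a move, at most two terms of $G$ are nonzero, and their arguments lie in $Y$. The margin therefore exceeds $\epsilon$. By induction on $j$, the region $\mathcal R_\epsilon$ contains a point with $a_N=1$. With $J$ as in a), every ε-optimal point has $a_N>5/6$ for large $\rho$.

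Now let a traversal be a passage between $[0,\frac16)$ and $(\frac56,1]$. A safe path keeps every pair $(a_j,a_{j-1})$ outside $Z$. When $a_j$ passes $\frac16$, $\frac12$, and $\frac56$, the coordinate $a_{j-1}$ is therefore below $\frac16$, above $\frac56$, and below $\frac16$, respectively. Every traversal of $j$ again contains two traversals of $j-1$. The counting argument of a) and Lemma 4, with $\eta=3\epsilon$, prove the claim.

*Part c):* This is the usual hypercube argument for linear bandits; see, for example, [20]. Let $G_i=0$ and $h_i=-\epsilon$, so that $\mathcal R_\epsilon=\mathcal A$. Put $\varphi(s)=z(s,1)-z(s,0)$ and $\beta=10\epsilon/(D\varphi(1))$. For independent uniform signs $\xi_j$, let

$$J(a)=\beta\sum_j\xi_j\varphi(a_j).$$

This function belongs to $\mathcal F_1$ for large $\rho$.

Call coordinate $j$ wrong if $\xi_j\varphi(\hat a_j)\le0$. An ε-optimal point has at most $D/10$ wrong coordinates. Hence the expected fraction of wrong coordinates is at most $0.1+\delta\le0.35$.

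Under Gaussian noise of variance $R^2$, reversing one sign changes the law of $n$ trials by at most $2n\beta^2/R^2$ in relative entropy. By Pinsker's inequality, each coordinate is wrong with probability at least $(1-\beta\sqrt n/R)/2$. Therefore $n\ge0.09R^2/\beta^2$. □

### D. Consequences

*Corollary 1:* Fix $\ell$, $m$, $q$, and $\delta\le1/4$.

1) The budget $n^*(m,q)$ is bounded by a polynomial in $D$, $\rho$, $L/\epsilon$, and $R/\epsilon$ if and only if $m=q=1$.
2) Let $m\ge2$, $R=0$, $L=2B/\ell$, and $D=\lceil\rho^2\rceil$. Then $\log n^*(m,1)=\rho^{2+o(1)}$ as $\rho\to\infty$.

*Proof:* Theorem 2 gives the polynomial bound for $m=q=1$. In every other case, Theorem 3 with $\rho=D$, $R=0$, and $L=2B/\ell$ gives $n^*\ge2^{D-4}$ for large $D$. The second statement follows from Theorem 2 and Theorem 3a), because $\theta$ is arbitrary. □

*Remark 2:* With exact measurements, the exponential cost is due entirely to excluding the first violation. The trusted algorithm of Remark 1 can stop as soon as it observes an unsafe value. It then makes at most one unsafe trial on any plant, and none when the model holds. For two first-order constraints and $\rho=D$, it uses $O(D\log^2D)$ trials. Under the conditions of Theorem 3, a Lipschitz-safe algorithm needs at least $2^{D-4}$.

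## V. Conclusion

This article determined when additive Gaussian kernels remove the exponential cost of safe tuning without being trusted for safety. With one first-order constraint, every reachable controller has a short safe path. The model can then plan the path while measurements verify each step, and the number of trials has the optimal quadratic dependence on $D$ under noise, up to logarithms. With a second constraint or with pairwise interactions, every safe path to a good controller can have exponentially many segments, and no acquisition function avoids the resulting cost.

The lower bounds are worst-case statements and do not assert that a particular gantry is difficult to tune. They require safety against Lipschitz couplings that may involve many gains, so a trusted bound on smoothness and interaction order can remove them. The upper bounds count hardware trials, and an efficient implementation of the planning step is not addressed here.

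## References

[1] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," in *Proc. Int. Conf. Mach. Learn.*, 2015, pp. 997–1005.

[2] Y. Sui, V. Zhuang, J. Burdick, and Y. Yue, "Stagewise safe Bayesian optimization with Gaussian processes," in *Proc. Int. Conf. Mach. Learn.*, 2018, pp. 4781–4789.

[3] F. Berkenkamp, A. Krause, and A. P. Schoellig, "Bayesian optimization with safety constraints: Safe and automatic parameter tuning in robotics," 2016, *arXiv:1602.04450*.

[4] H. Wang et al., "Safety-aware controller optimization for a flexure-joint biaxial gantry robot," *IEEE/ASME Trans. Mechatron.*, 2025, doi: 10.1109/TMECH.2025.3569744.

[5] H. Wang et al., "Safe Bayesian optimization for complex control systems via additive Gaussian processes," 2024, *arXiv:2408.16307*.

[6] D. K. Duvenaud, H. Nickisch, and C. Rasmussen, "Additive Gaussian processes," in *Proc. Adv. Neural Inf. Process. Syst.*, 2011.

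[7] K. Kandasamy, J. Schneider, and B. Póczos, "High dimensional Bayesian optimisation and bandits via additive models," in *Proc. Int. Conf. Mach. Learn.*, 2015, pp. 295–304.

[8] M. Prajapat, J. Köhler, M. Turchetta, A. Krause, and M. N. Zeilinger, "Safe guaranteed exploration for non-linear systems," 2024, *arXiv:2402.06562*.

[9] J. Kirschner, M. Mutný, N. Hiller, R. Ischebeck, and A. Krause, "Adaptive and safe Bayesian optimization in high dimensions via one-dimensional subspaces," in *Proc. Int. Conf. Mach. Learn.*, 2019, pp. 3429–3438.

[10] C. Fiedler, J. Menn, L. Kreisköther, and S. Trimpe, "On safety in safe Bayesian optimization," 2024, *arXiv:2403.12948*.

[11] J. Menn et al., "Lipschitz safe Bayesian optimization for automotive control," 2025, *arXiv:2501.12969*.

[12] J. Cardinal, E. D. Demaine, D. Eppstein, R. A. Hearn, and A. Winslow, "Reconfiguration of satisfying assignments and subset sums: Easy to find, hard to connect," *Theor. Comput. Sci.*, vol. 806, pp. 332–343, 2020.

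[13] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4635–4643, 2006.

[14] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *Proc. Int. Conf. Mach. Learn.*, 2010, pp. 1015–1022.

[15] S. Vakili, K. Khezeli, and V. Picheny, "On information gain and regret bounds in Gaussian process bandits," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2021.

[16] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," in *Proc. Int. Conf. Mach. Learn.*, 2020.

[17] H. M. Abdel-Wahab and T. Kameda, "Scheduling to minimize maximum cumulative cost subject to series-parallel precedence constraints," *Oper. Res.*, vol. 26, no. 1, pp. 141–158, 1978.

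[18] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.*, vol. 14, no. 2, pp. 125–126, 1980.

[19] S. W. Young, "Piecewise monotone polynomial interpolation," *Bull. Amer. Math. Soc.*, vol. 73, pp. 642–643, 1967.

[20] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge, U.K.: Cambridge Univ. Press, 2020, ch. 24.
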